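# Quantifying Free Riding in First-Price Combinatorial Auctions via Narrow Wins and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-local-global (LLG) model is the standard test case for equilibrium solvers in combinatorial auctions. Under the first-price rule, its equilibrium strategies are known only numerically. We ask whether local bidders with low values free-ride completely by bidding zero, as they do under the nearest-VCG and nearest-zero rules. With the standard uniform priors they never do, but their bids vanish faster than any power of the value. In every symmetric equilibrium with $k$ independent local bidders, a bidder with a small value $v$ bids $\exp(-\Theta(v^{-k}))$. Behind this is a law that also covers asymmetric equilibria, correlated values and discretized games: the total local bid is at most $x$ with probability $\Theta(1/\log(1/x))$. For more general priors, zero bids occur exactly when the reciprocal of the global bidder's value has finite mean. Finally, when $k$ local bidders face a global bidder of equal expected strength, every equilibrium has revenue $\Theta(\log k)$, and the local bidders win with probability $\Theta((\log k)/k)$. We make no smoothness assumption on strategies.

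**Keywords:** combinatorial auctions, Bayes-Nash equilibrium, threshold problem, discretization

## 1. Introduction

In a combinatorial auction, bidders who want single items must jointly outbid a bidder who wants the package. Each of them would prefer the others to pay. The LLG model isolates this threshold problem with two local bidders and one global bidder. For several core-selecting payment rules it can be solved in closed form, because the global bidder bids truthfully. Under the nearest-VCG and nearest-zero rules, local bidders below a value threshold bid exactly zero (Goeree and Lien 2016, Ausubel and Baranov 2020).

Bichler, Fichtl, and Oberlechner (2022) recover these solutions with their SODA algorithm, which learns distributional strategies on a grid. They then turn to the first-price rule, where the global bidder also shades her bid. They note that no analytical equilibrium is known and that the computed strategies are less smooth than in their other models.

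A grid cannot distinguish a zero bid from a bid below one increment. Their experiment therefore leaves a basic question open: *does anybody free-ride completely in the first-price auction, and if not, how little do low types pay?*

We answer this question. In their model, nobody bids zero. With independent values, the local bid function of every symmetric equilibrium satisfies

$$e^{-C/v^2}\le\beta(v)\le e^{-c/v^2}\qquad\text{for small }v.$$

With the correlated values of their experiments, the exponent $1/v^2$ becomes $1/v$. The bid function is thus positive but flat to all orders, so it is not analytic at zero.

Two further results come from the same argument. First, complete free riding is governed by the global bidder's value $w$: under a mild regularity condition, it occurs if and only if $\mathbb E[1/w]<\infty$. Second, we determine the severity of the threshold problem in large markets. With $k$ local bidders, first-price revenue is of order $\log k$, whereas VCG revenue is of order $k$.

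We review earlier work in Section 2 and give the model and results in Section 3. Section 4 discusses consequences and limitations, and Section 5 concludes. Proofs are in the appendices.

## 2. Related Literature

### 2.1. Equilibrium in Combinatorial Auctions

Bernheim and Whinston (1986) analyze first-price package bidding under complete information. Under incomplete information, Goeree and Lien (2016), Ausubel and Baranov (2020), and Sano (2015) solve LLG models for core-selecting rules with a truthful global bidder.

The closest work is Baranov (2010), who studies the first-price rule. He obtains necessary properties of equilibria without a full characterization (see the account in Bosshard et al. 2020). Bosshard et al. (2020) and Bichler et al. (2022) compute approximate equilibria of first-price combinatorial auctions. To our knowledge, Theorems 1–3 below are new.

Like Bichler et al., we let each bidder bid only on her bundle of interest. Bosshard and Seuken (2021) show that this restriction can matter. Our existence proof follows the discretize-and-pass-to-the-limit method of Athey (2001) and Jackson and Swinkels (2005).

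### 2.2. Free Riding

The local bidders play a subscription game with a random threshold, as in Barbieri and Malueg (2010). There the threshold is exogenous. Here an opponent chooses it, and her response is what rules out zero bids.

Rob (1989) and Mailath and Postlewaite (1990) show that large groups with private values fail to finance joint projects, because each member is rarely pivotal. Theorem 3 rests on the same intuition and gives matching upper and lower rates against a strategic opponent.

## 3. Model and Results

### 3.1. Notation

There are $k\ge2$ local bidders with values $v_i$ and bids $b_i\ge0$, and a global bidder with value $w$ and bid $B\ge0$. Put $S=\sum_i b_i$ and $H(x)=\mathbb P(S\le x)$.

If $S>B$, every local bidder receives her item and pays her bid, even if that bid is zero. If $S<B$, the global bidder wins and pays $B$. At a tie, the two sides win with fixed probabilities whose sum is at most one. This includes random tie-breaking and the no-winner rule of Bichler et al. All bidders are risk neutral.

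**Assumption 1.** Each $v_i$ has a density $f_i$ on $[0,1]$ with $1/D\le f_i\le D$. The value $w$ is independent of the local values and has a density $f_0\le D$ on $[0,\bar w]$. Moreover, $\mathbb P(w<x)>0$ for all $x>0$.

We call a profile *symmetric* if the local bidders have the same prior and use the same strategy.

**Assumption 2.** One of the following holds.

- The local values are independent. We then put $\gamma=0$.
- We have $k=2$ and $f_1=f_2$. With probability $\gamma\in(0,1)$ the two values are a single common draw, and otherwise they are independent. In this *Bernoulli weights model* we consider only symmetric profiles.

The *standard model*, used by Bichler et al., has $k=2$, $v_i\sim U[0,1]$ and $w\sim U[0,2]$. Strategies are distributional strategies (Milgrom and Weber 1985), and $\sigma_i(\cdot\mid v)$ denotes the bid distribution of type $v$.

**Definition 1.** A value-bid pair is *admissible* if the bid exceeds the value by at most $\varepsilon$ and its interim utility is within $\varepsilon$ of the supremum over all bids. A profile is an *$\varepsilon$-equilibrium* if every bidder's pair is almost surely admissible. An *equilibrium* is a $0$-equilibrium, that is, a Bayes-Nash equilibrium without overbidding.

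We write $c,C$ for positive constants that may change from line to line, and $X\asymp Y$ for $cY\le X\le CY$. Statements about types hold almost everywhere.

### 3.2. An Illustrative Example

Take the standard model with $\gamma=0$, and suppose that each local bidder bids zero with probability $q>0$. Then $\mathbb P(B=0)=0$, since otherwise one side would gain by breaking the tie.

A local bidder who moves from $0$ to $x$ raises her winning probability by at least $q\,\mathbb P(B<x)$. Some type $v>0$ declines to do so. Hence $\mathbb P(B<x)=O(x)$.

The global bidder can win with probability $H(0)=q^2$ at an arbitrarily small price, so her bid satisfies $(w-B)H(B)\ge wH(0)$. Since $H$ is right-continuous, $B/w\to0$ as $w\to0$. As $w$ is uniform, $\mathbb P(B<x)/x\to\infty$, which is a contradiction.

In words, zero bids invite very low global bids, and these make a very small local bid worthwhile. Theorem 1 locates the balance between the two effects.

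### 3.3. Discretization

In an *approximation game of mesh $\delta$*, each value is rounded to a grid value within distance $\delta$. Bids lie on a finite grid that starts at zero, covers the range of values, and has gaps at most $\delta$. A grid strategy induces a strategy of the continuous game by rounding the value first.

**Proposition 1.**

(a) The approximation game has a Bayes-Nash equilibrium without overbidding, and every such equilibrium induces a $3\delta$-equilibrium.

(b) If $\gamma=0$, the continuous game has an equilibrium.

If the local bidders have the same prior and grids, these equilibria can be chosen symmetric.

### 3.4. Bids at Low Values

**Theorem 1.** Suppose that $f_0$ is bounded away from zero near $0$.

(a) In every equilibrium, all local bids are almost surely positive, and
$$H(x)\asymp \frac1{\log(1/x)}\qquad\text{for }0<x\le\tfrac12 .$$

(b) Put $d=k$ if $\gamma=0$ and $d=1$ if $\gamma>0$. In every symmetric equilibrium with a pure local strategy $\beta$,
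$$\exp(-C/v^{d})\le\beta(v)\le\exp(-c/v^{d})\qquad\text{for small }v.$$

(c) Let $\gamma=0$ and let the local densities be continuous at $0$. For every equilibrium there are $d_i>1$ with $\sum_i1/d_i=1$ such that $b_i=\exp(-v_i^{-d_i+o(1)})$ as $v_i\to0$.

(d) There are $\theta,\varepsilon_0>0$ such that every symmetric $\varepsilon$-equilibrium with $0<\varepsilon\le\varepsilon_0$ satisfies the estimate in (a) for $\varepsilon^\theta\le x\le\frac12$. If $\gamma=0$, then also $\mathbb P(b_i\le x)\asymp(\log(1/x))^{-1/k}$ in this range.

For symmetric profiles, the constants depend only on the game.

For $\gamma=0$ every equilibrium is pure (Appendix A), so (b) covers all symmetric equilibria.

The following heuristic guides the proof in Appendix B. A bidder's first-order condition equates her density of being pivotal with her winning probability divided by her profit margin. A narrow win for one side is a narrow loss for the other, so the expectations of these ratios agree across bidders.

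Both expectations diverge, and we cut them off at bids of size $x=e^{-t}$. A local bidder's expectation then grows like $\log(1/H)$, and the global bidder's grows like $\int H\,dt$. The equation $\log(1/H)=\kappa\int H\,dt$ gives $H\sim1/(\kappa t)$. The proof uses finite deviations in place of derivatives.

The theorem also constrains the global bidder.

**Corollary 1.** Under the hypothesis of Theorem 1, the global bid function of every equilibrium satisfies
$$\int_w^{\bar w}\frac{B(s)}{s-B(s)}\,\frac{ds}{s}=\log\log\frac1w+O(1)\qquad\text{as }w\to0 .$$

In this averaged sense, a global bidder with a low value $w$ bids $w/\log(1/w)$. The leading constant does not depend on the priors, on $\gamma$ or on $k$.

### 3.5. Complete Free Riding

**Theorem 2.** Consider any equilibrium.

(a) If $\mathbb E[1/w]=\infty$, all local bids are almost surely positive.

(b) If $\mathbb E[1/w]<\infty$ and $f_0$ is nondecreasing near $0$, every local bidder bids zero on a nondegenerate interval of low values.

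The standard model is a borderline case, because $\mathbb E[1/w]$ diverges only logarithmically. Suppose instead that $w$ is the sum of two independent $U[0,1]$ values. Its support and mean are unchanged, but $\mathbb E[1/w]=2\log2$, and complete free riding returns.

**Corollary 2.** Let $\gamma=0$ and let $f_0$ be nondecreasing near $0$. If the rules are changed so that a local bid of zero never receives an item, then an equilibrium exists if and only if $\mathbb E[1/w]=\infty$.

### 3.6. Many Local Bidders

We now scale the standard model so that the two sides remain equally strong in expectation.

**Theorem 3.** Let $v_1,\dots,v_k\sim U[0,1]$ and $w\sim U[0,k]$ be independent. For all sufficiently large $k$, every equilibrium satisfies
$$\mathbb P(\text{local bidders win})\asymp\frac{\log k}{k},\qquad \mathbb E[\text{revenue}]\asymp\log k,$$
with absolute constants.

For comparison, let $V=\sum_i v_i$. The efficient allocation lets the local bidders win half of the time. VCG revenue is at least $\mathbb E[V;\,w>V]=k/4-1/12$.

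## 4. Discussion

### 4.1. Convergence Under Grid Refinement

By Proposition 1, the utility loss caused by the grid is $O(\delta)$, as in the single-object guarantee of Bichler et al. The share of apparent free riders converges far more slowly.

In a symmetric equilibrium of the independent standard model, a share $\Theta(1/\sqrt{\log(1/\delta)})$ of local types bids less than one increment. Reducing this share to $s$ takes $\exp(\Theta(1/s^2))$ grid points. Theorem 1(d) gives the same order for bids below $\delta^\theta$ in the approximation game itself. A flat segment that barely moves under refinement is therefore not evidence of a true threshold.

### 4.2. Limitations

We do not prove uniqueness, identify the constants in Theorem 1(b), or describe the strategies at high values. For $\gamma>0$ we prove existence only of $\varepsilon$-equilibria, for every $\varepsilon>0$; Theorem 1(d) applies to these. Definition 1 covers exact grid equilibria without overbidding, but it is stronger than a small ex-ante utility loss.

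## 5. Conclusions

Free riding in the first-price LLG auction can be quantified without solving for the equilibrium. Comparing narrow wins with narrow losses determines when zero bids occur, how small the positive bids are, and how much revenue survives in a large market. These results also give numerical solvers analytical benchmarks in a model that has no known closed-form solution.

## Appendix A: Auxiliary Results

Fix an $\varepsilon$-equilibrium. Let $G(s)$ be the probability that a total local bid $s$ wins, and put $W_i(b)=\mathbb E\,G(b+\sum_{j\ne i}b_j)$. Local type $v$ wins with bid $b$ with probability

$$P_i(v,b)=(1-\gamma)W_i(b)+\gamma\int G(b+b')\,\sigma_i(db'\mid v).\tag{1}$$

Both terms are nondecreasing in $b$. Write $p_i=P_i(v_i,b_i)$ and $m_i=v_i-b_i$. Similarly, $p_0$ is the global bidder's interim winning probability and $m_0=w-B$ is her margin.

Let $U(w)$ be the supremum of her interim utility, defined for all $w\ge0$. It is convex and nondecreasing, with $U(0)=0$ and $U(w+r)\ge(m_0+r)p_0$.

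Since $b_i\le v_i+\varepsilon$, we have $H(y)\ge cy^k$ for $2k\varepsilon\le y\le\bar w$. Bidding $w/2$ gives $U(w)\ge\frac w2H(w/3)$. Hence, for small $y$ and $\varepsilon\le y^{k+2}$,

$$m_0\ge m_0p_0\ge \tfrac w4H(w/3)\ge cw^{k+1}\qquad(w\ge y).\tag{2}$$

Likewise, $m_ip_i\ge\frac{v_i}2\mathbb P(w<v_i/4)-\varepsilon$ for $v_i\ge4\varepsilon$.

If $\varepsilon=0$, all utilities and margins are therefore positive. Moreover, $U=m_0p_0$ and $U'=p_0$ almost everywhere, so the global bidder's strategy is pure. The same holds for the local bidders' utilities $U_i$ when $\gamma=0$.

Given $u>0$, a bidder *wins narrowly* if her side wins and $|S-B|\le u$. She *loses narrowly* if her side does not win and $|S-B|\le u$. A narrow win for one side is a narrow loss for the other.

**Lemma 1.** Condition on an admissible pair with winning probability $p$ and margin $m>0$. Let $n$ and $\ell$ be the probabilities of a narrow win and a narrow loss.

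(a) If the bid is at least $u$, or the bidder is global, then $n\ge(up-\varepsilon)/(m+u)$.

(b) We have $(m-u)\ell\le up+\varepsilon$, and hence $m\ell\le u+\varepsilon$.

*Proof.* Lowering the bid by $u$ keeps all wins that are not narrow. Thus $(m+u)(p-n)\le mp+\varepsilon$, which is (a). If the global bid is below $u$, then $n=p$ and (a) holds as well.

If $m>u$, raising the bid by slightly more than $u$ gives, in the limit, $(m-u)(p+\ell)\le mp+\varepsilon$. For $m\le u$ this inequality is trivial. It implies (b). ∎

When $\varepsilon=0$, letting $u\to0$ in (b) shows that ties have probability zero. For $m\ge2u$ and $\varepsilon\le u^2$, Lemma 1 gives

$$n\ge \frac{up}m-\frac{Cu^2}{m^2},\qquad \ell\le\frac{up}m+\frac{Cu^2}{m^2},\tag{3}$$

where the first bound requires the hypothesis of (a).

**Lemma 2.** In every equilibrium, $\min_iW_i(0)>0$. In symmetric $\varepsilon$-equilibria with $\varepsilon$ small, $W_i(0)$ is at least a positive constant depending only on the game.

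*Proof.* Consider first a symmetric $\varepsilon$-equilibrium with $\varepsilon$ small. A local type above $1/2$ earns at least $\frac14\mathbb P(w<1/8)$ by bidding $1/4$. So the local bidders win with probability at least some $c_1>0$.

Fix $x>0$ with $\mathbb E\min\{1,(k+1)x/w\}\le c_1/2$. Let $\varepsilon\le x/2$ and $q=\mathbb P(b_i>x)$. The global bidder can bid just above $kx$, and $H(kx)\ge1-kq$. Hence
$$1-p_0\le kq+\min\{1,(k+1)x/w\}.$$
Taking expectations gives $q\ge c_1/(2k)$. Finally, $W_i(0)\ge q\,\mathbb P(w<x/2)$.

It remains to treat asymmetric equilibria with $\gamma=\varepsilon=0$. Suppose $W_1(0)=0$. Since $B\le w$ is arbitrarily small with positive probability, all other local bidders bid zero almost surely. Let $P>0$ be the probability that the local bidders win.

Apply Lemma 1(b) to types of bidder 2 tending to $1$. It shows that the local bidders lose narrowly with probability at most $uP/(1-u)$. Lemma 1(a) for the global bidder, with $u\to0$, then gives $\mathbb E[p_0/m_0]\le P$.

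For $u<x$, a narrow local win with $b_1>2x$ implies $w>x$, where $m_0$ is bounded below by (2). Applying Lemma 1 to both sides and letting $u\to0$ gives
$$\mathbb E[p_1/m_1;\,b_1>2x]\le\mathbb E[p_0/m_0]\le P.$$
Let $x\to0$, and note that $p_1=0$ when $b_1=0$. We obtain $\mathbb E[p_1/m_1]\le P=\mathbb E[p_1]$. This is impossible because $m_1<1$. ∎

For the rest of this appendix and in Appendices B and C, fix $a$ with $0<a\le(1-\gamma)\min_iW_i(0)$. Constants, and the meaning of "small," may depend on the game and on $a$. By Lemma 2, they are uniform over symmetric profiles.

Comparison with the zero bid gives $m_ip_i\ge av_i-\varepsilon$. Thus

$$p_i\ge a,\qquad\text{and}\qquad av_i/2\le m_i\le v_i\ \text{ if } v_i\ge2\varepsilon/a.\tag{4}$$

For an admissible pair $(v,b)$ and $r>0$, optimality gives $(v-b)\,[P_i(v,b+r)-P_i(v,b)]\le r+\varepsilon$. Therefore

$$P_i(v,b+r)-P_i(v,b)\le\min\Big\{1,\frac{2(r+\varepsilon)}{av}\Big\},\tag{5}$$

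where the case $v<2\varepsilon/a$ is trivial. Integrating, for $\varepsilon\le r\le1/2$,

$$\mathbb E[P_i(v_i,b_i+r)-p_i]\le Cr\log(1/r).\tag{6}$$

By (1), the bounds (5) and (6) also hold for increments of $W_i$, up to a constant factor.

Define
$$z_i(x)=\sup\{z\in[0,1]:\ b_i\le x\text{ almost surely on }\{v_i<z\}\}.$$
This function is nondecreasing, and $z_i(x)\ge x-\varepsilon$ for $x\le1$. Strategies need not be monotone when $\gamma>0$ or $\varepsilon>0$. The next lemma is a substitute for monotonicity.

**Lemma 3.** Let $x>0$ and $\varepsilon\le ax$. Then $\sigma_i([0,x]\mid v)\le Cz_i(4x)/v$. If $\gamma=0$, then $\sigma_i([0,x]\mid v)=0$ for $v>Cz_i(4x)$.

*Proof.* Suppose $\sigma_i([0,x]\mid v)>0$. Let $\pi$ be this probability if $\gamma>0$, and let $\pi=1$ if $\gamma=0$. For $y\ge2x$ put
$$\Delta(y)=(1-\gamma)[W_i(y)-W_i(2x)]+\gamma[G(y)-G(2x)].$$
By (1), type $v$ gains at least $\pi\Delta(y)$ in winning probability by moving from an admissible bid in $[0,x]$ to $y$. So (5) gives $\Delta(y)\le Cy/(\pi v)$.

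Let $v'$ be a type that bids above $4x$ with positive probability. Choose an admissible bid $y>4x$ of this type that is at least half the essential supremum of its bids. By (1),
$$P_i(v',y)-P_i(v',2x)\le\Delta(3y).$$
Comparing the bids $y$ and $2x$ gives
$$(v'-2x)\,[P_i(v',y)-P_i(v',2x)]\ge(y-2x)a-\varepsilon\ge ay/4 .$$
Hence $v'\ge c\pi v$, and so $z_i(4x)\ge c\pi v$. ∎

Put $Z=\prod_iz_i$ if $\gamma=0$, and $Z=z_1$ if $\gamma>0$. For $\varepsilon\le ax$,

$$c\,Z(x/k)\le H(x)\le C\,Z(4x).\tag{7}$$

The lower bound follows from the definition of $z_i$. For $\gamma=0$ the upper bound follows directly from Lemma 3. For $\gamma>0$, put $\pi(v)=\sigma_1([0,x]\mid v)$. Then $H(x)\le\gamma\mathbb E\pi^2+(1-\gamma)(\mathbb E\pi)^2\le\mathbb E\pi^2$, and we integrate $\pi(v)^2\le\min\{1,Cz_1(4x)/v\}^2$.

We can now compare the two sides of the market. Define
$$J_i(z)=\mathbb E[p_i/m_i;\ v_i>z],\qquad J_0(x)=\mathbb E[p_0/m_0;\ w>x].$$

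**Lemma 4.** Let $K=4k+6$. For small $x$, $\varepsilon\le x^{2K}$ and every local bidder $i$,
$$J_i(z_i(8x))-C\ \le\ J_0(x)\ \le\ J_i(z_i(x^K))+C.$$

*Proof.* Put $u=x^{2k+3}$, so that $u^2=x^K$ and $\varepsilon\le u^4$. By (2) and (4), a bidder with value above $x$ has margin at least $cx^{k+1}$. For such a bidder the error terms in (3) are at most $u$.

*First inequality.* If $b_i>2x$ and the local bidders win narrowly, then $v_i>x$ and $w\ge S-u-\varepsilon>x$. Bounding the probability of this event from both sides by (3) gives
$$\mathbb E[p_i/m_i;\ b_i>2x]\le J_0(x)+2 .$$
With $z=z_i(8x)$, Lemma 3 and (4) give
$$\mathbb E[p_i/m_i;\ v_i>z,\ b_i\le2x]\le C\int_z^1\frac{z}{v^2}\,dv\le C.$$
Adding the two bounds proves the first inequality.

*Second inequality.* Let $E$ be the event that the global bidder wins narrowly, $w>x$ and $B>2u$. A local bidder who raises her bid by $3u$ wins whenever $B\le2u$. So (2) and (6) give
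$$\mathbb E[p_0/m_0;\ w>x,\ B\le2u]\le Cx^{-k-1}u\log(1/u)\le1 .$$
By (3), it follows that $\mathbb P(E)\ge u(J_0(x)-2)$.

We now bound $\mathbb P(E)$ from above. Put $z=z_i(u^2)$. Types $v_i\le4u/a$ have probability at most $Cu$. The other types have $m_i\ge2u$, and $\mathbb E[m_i^{-2};\,v_i>4u/a]\le C/u$. Thus (3) gives
$$\mathbb P(E,\ v_i>z)\le u(J_i(z)+C).$$

Types $v_i<z$ bid at most $u^2$. If the two values are a common draw, then $S\le2u^2$ for these types, and $E$ cannot occur. Hence
$$\mathbb P(E,\ v_i<z)\le\mathbb E[W_i(b_i+2u)-W_i(b_i);\ v_i<z].$$
Choose an admissible pair $(v^*,b^*)$ with $z/2<v^*<z$ and $b^*\le u^2$. For $b\le u^2$,
$$W_i(b+2u)-W_i(b)\le[W_i(b^*+3u)-W_i(b^*)]+[W_i(b+u^2)-W_i(b)].$$
The first bracket is at most $Cu/z$ by (5), and $\mathbb P(v_i<z)\le Dz$. The second has expectation at most $Cu^2\log(1/u)$ by (6). So $\mathbb P(E,\ v_i<z)\le Cu$. Comparing the lower and upper bounds on $\mathbb P(E)$ completes the proof. ∎

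## Appendix B: Proof of Theorem 1

**Lemma 5.** Suppose $f_0$ is bounded away from zero near $0$. For small $x$, $0<y<x$ and $\varepsilon\le y^{2K}$,
$$c\,H(y/3)\log(x/y)\le J_0(y)-J_0(x)\le C\,H(x)\log(1/y).$$

*Proof.* Let $y<w\le x$. By (2), $p_0/m_0\ge p_0m_0/w^2\ge H(y/3)/(4w)$. Integration gives the lower bound.

For the upper bound, $B<w$ implies $p_0\le H(x)$. Put $r=y^{k+2}$. By (2), $r\le m_0$ and $\varepsilon/U(w)\le r/2$. We have
$$U(w+r)\ge(m_0+r)p_0\ge(1+r/m_0)(U(w)-\varepsilon).$$
Taking logarithms gives
$$\frac1{m_0}\le\frac2r\log\frac{U(w+r)}{U(w)}+2 .$$
Since $U$ is nondecreasing, the integral of the right side over $(y,x]$ is at most $2\log(U(x+r)/U(y))+2$. By (2), this is at most $C\log(1/y)$. ∎

*Proof of Theorem 1.* Fix $x_0$ small enough for the preceding lemmas, and such that $x^K\le x/(8k)$ for $x\le x_0$. Put $x_n=x_0^{K^n}$ and $t_n=\log(1/x_n)$. Let $N$ be the largest index with $\varepsilon\le x_N^{2K}$, with $N=\infty$ if $\varepsilon=0$. Choose $\varepsilon_0$ small enough for Lemma 2 and such that $N\ge3$.

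*Step 1: a recursion.* By (4), the function $s\mapsto J_i(e^{-s})$ has slopes in $[a/D,\,2D/a]$ as long as $2\varepsilon/a\le e^{-s}\le1$. Extend it to $\mathbb R$ with slopes in this range, and let $\Psi_i$ be its inverse. Put $\Psi=\sum_i\Psi_i$ if $\gamma=0$, and $\Psi=\Psi_1$ otherwise. The slopes of $\Psi$ lie between two positive constants.

Let $\psi_n=\Psi(J_0(x_n))$. For $n\le N$, Lemma 4 gives
$$Z(8x_n)\ge ce^{-\psi_n},\qquad Z(x_{n+1})\le Ce^{-\psi_n}.$$
Together with (7), this yields

$$ce^{-\psi_{n+1}}\le Z(x_n),\,H(x_n)\le Ce^{-\psi_{n-2}}.\tag{8}$$

Here and below, each inequality holds whenever its indices lie in $[0,N]$. Lemma 5 gives
$$c\,t_nH(x_{n+2})\le\psi_{n+1}-\psi_n\le C\,t_nH(x_n).$$
Put $r_n=\log t_n-\psi_n$. Since $t_{n+1}=Kt_n$, we obtain

$$r_{n+1}-r_n=\log K-(\psi_{n+1}-\psi_n),\qquad ce^{r_{n+3}}\le\psi_{n+1}-\psi_n\le Ce^{r_{n-2}}.\tag{9}$$

*Step 2: the sequence $r_n$ is bounded.* The values $r_0,r_1,r_2$ are bounded by (2). Since $\psi_n$ is nondecreasing, (9) gives
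$$r_{n+3}\le r_n+3\log K-ce^{r_{n+3}}.$$
Hence $r_{n+3}\le\max\{r_n,C\}$, and the sequence is bounded above.

Now (9) shows that $|r_{n+1}-r_n|\le C$. So $e^{r_{n-2}}\le Ce^{r_{n+1}}$, and therefore
$$r_{n+1}\ge r_n+\log K-Ce^{r_{n+1}}.$$
Hence $r_{n+1}\ge\min\{r_n,-C\}$, and the sequence is bounded below.

By (8), both $Z(x_n)$ and $H(x_n)$ are of order $1/t_n$ for $2\le n\le N-1$. If $\varepsilon>0$, maximality of $N$ gives $x_{N-1}<\varepsilon^\theta$ with $\theta=1/(2K^3)$. By monotonicity, for all $x>0$ with $\varepsilon^\theta\le x\le\frac12$,

$$Z(x)\asymp H(x)\asymp1/\log(1/x).\tag{10}$$

*Step 3: parts (a), (b) and (d).* If $\varepsilon=0$, then $\psi_n\to\infty$. Lemma 4 gives $z_i(x)\to0$ as $x\to0$, and Lemma 3 then excludes zero bids. With (10), this proves (a).

In a symmetric profile $Z=z_1^d$, so $z_1(x)\asymp(\log(1/x))^{-1/d}$. A pure strategy satisfies $\beta(v)\le x$ for $v<z_1(x)$. By Lemma 3, it satisfies $\beta(v)>x$ for $v>Cz_1(4x)$. Solving for $x$ proves (b).

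For $\gamma=0$, Lemma 3 gives $cz_1(x)\le\mathbb P(b_i\le x)\le Cz_1(4x)$. With (10), this proves (d).

*Step 4: part (c).* The increments of $\psi_n$ are bounded, so Lemma 4 gives
$$J_i(z_i(x))=J_0(x)+O(1)\asymp\log\log(1/x)\qquad(x\to0).$$
In particular, $z_i(x)\ge(\log(1/x))^{-C}$ for small $x$. Thus $0<b_i=o(v_i)$ as $v_i\to0$.

It follows that $v_ip_i/m_i\to W_i(0+)$. Hence $J_i(z)\sim\lambda_i\log(1/z)$, where $\lambda_i=f_i(0)W_i(0+)>0$. The numbers $\lambda_i\log(1/z_i(x))$ are therefore asymptotically equal. By (10), $\sum_i\log(1/z_i(x))=\log\log(1/x)+O(1)$. Consequently,
$$\log\frac1{z_i(x)}\sim\frac1{d_i}\log\log\frac1x,\qquad d_i=\lambda_i\sum_j\frac1{\lambda_j}.$$
Inverting as in Step 3 proves (c). ∎

*Proof of Corollary 1.* We have $\frac w2H(w/3)\le U(w)\le wH(w)$, so $U(w)/w\asymp1/\log(1/w)$. The derivative of $\log(U(w)/w)$ is $1/m_0-1/w=B/(w(w-B))$. Integrating proves the claim. ∎

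## Appendix C: Proof of Theorem 2

Let $x\to0$ in Lemma 4. By (4), for each $i$ we have $J_0(0)<\infty$ if and only if $z_i(0+)>0$. If $z_i(0+)>0$, all types below this number bid zero. If $z_i(0+)=0$, Lemma 3 excludes zero bids.

(a) Suppose $J_0(0)<\infty$. Then every local bidder bids zero on an interval of low values, so $H(0)>0$. Hence $m_0p_0\ge wH(0)$, and $p_0/m_0\ge H(0)/w$. This forces $\mathbb E[1/w]<\infty$, which proves (a) by contraposition.

(b) Almost everywhere on some interval $(0,w_0]$, we can write $f_0(w)=\rho([0,w])$ for a finite measure $\rho$ on $[0,w_0]$. We have $p_0/m_0\le1/m_0=U'/U$. Tonelli's theorem and (2) give
$$\mathbb E\Big[\frac{p_0}{m_0};\,w\le w_0\Big]\le\int\log\frac{U(w_0)}{U(s)}\,\rho(ds)\le C+(k+1)\int\log\frac{w_0}s\,\rho(ds).$$
The last integral equals $\int_0^{w_0}f_0(w)\,dw/w$, which is finite. Also $J_0(w_0)<\infty$ by (2). Thus $J_0(0)<\infty$. ∎

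*Proof of Corollary 2.* Under the modified rule, every local type $v>0$ can earn positive utility, so it does not bid zero. Under the original rule, small positive bids do at least as well as a zero bid in the limit. The equilibria of the modified game are therefore exactly the original equilibria without zero local bids. Proposition 1(b) and Theorem 2 now give the claim. ∎

## Appendix D: Proof of Theorem 3

All constants in this appendix are absolute. Let $P$ be the probability that the local bidders win, and recall that ties have probability zero. The function
$$Y(w)=w-U(w)=\int_0^w(1-p_0)$$
is concave and nondecreasing on $[0,k]$. Put $T=Y(k)=kP$.

Since $Y(w)=Bp_0+w(1-p_0)\ge B$, we have $B\le T$ almost surely. Bidding just above $y$ shows that

$$Y(w)\le y+w\,\mathbb P(S>y)\qquad(y\ge0).\tag{11}$$

*Step 1: $T\ge c\log k$.* We may assume $T\le\sqrt k$. For $w\ge2\sqrt k$ we then have $p_0\ge U(w)/w\ge1/2$. Lemma 1(a) with $u=1/4$ shows that the global bidder wins narrowly with probability at least
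$$\frac1k\int_{2\sqrt k}^k\frac{dw}{8(w+1/4)}\ge\frac{c\log k}k .$$
On this event $S\le T$. So for large $k$, at least half of the local bidders bid at most $1/2$, and each of them would win by bidding $7/8$. Averaging over bidders gives some $i$ with $W_i(7/8)\ge c(\log k)/k$. The claim follows from
$$\tfrac18W_i(7/8)\le U_i(1)=\int_0^1p_i\,dv_i=P.$$

*Step 2: narrow global losses are rare.* Now put $u=1/k$, and define $w^*$ by $U(w^*)=u^2$. Let $\ell(w)$ be the probability that type $w$ loses narrowly.

For $w<w^*-2u$,
$$\ell(w)\le H(w+u)\le \frac{u^2}{w^*-w-u}.$$
Hence the integral of $\ell$ over $[0,\min\{w^*,k\}]$ is at most $2u+u^2\log(1+k^2)$.

For $w>w^*$, Lemma 1(b) gives
$$\ell(w)\le\min\{1,u/m_0\}\le2\log(1+u/m_0)\le2\log\frac{U(w+u)}{U(w)}.$$
If $w^*<k$, the integral over $[w^*,k]$ is thus at most $2u\log((k+u)/u^2)$. Altogether, the global bidder loses narrowly with probability at most $Cu(\log k)/k$.

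*Step 3: $T\le C\log k$.* Put $R=\mathbb E[S;\ S>B]=\sum_i\mathbb E[b_ip_i]$. By Lemma 1(a) and $m_i\le1$,
$$\mathbb E[S;\ \text{narrow local win}]\ge\frac u2\sum_i\mathbb E[b_ip_i;\ b_i\ge u]\ge\frac u2(R-P).$$
On a narrow local win, $S\le T+1$. Step 2 therefore gives

$$kR\le T+C(T+1)\log k.\tag{12}$$

For a lower bound on $R$, choose $w_1$ with $Y(w_1)=T/2$. By (11), $\mathbb P(S>T/4)\ge T/(4w_1)$. For $w>w_1$, concavity gives $1-p_0=Y'(w)\le T/(2w_1)$. Conditional on such a $w$,
$$\mathbb P(S>\max\{B,T/4\})=\min\{1-p_0,\ \mathbb P(S>T/4)\}\ge\tfrac12Y'(w).$$
Thus $kR\ge\frac T8\int_{w_1}^kY'=T^2/16$. With (12), this gives $T\le C\log k$. Hence $P\asymp(\log k)/k$.

*Step 4: revenue.* Expected revenue is $\mathbb E\max\{S,B\}$. By (12), it is at most $T+R\le C\log k$.

It is also at least $\mu=\mathbb ES$. By (11), $\mathbb P(S>T/2)\ge T/(2k)\ge1/k$ for large $k$. The local bids are independent and lie in $[0,1]$, so the Chernoff bound gives $\mathbb P(S\ge y)\le(e\mu/y)^y$ for $y>0$. Taking $y=T/2$ and using Step 1,
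$$\mu\ge\frac T{2e}\,k^{-2/T}\ge c\log k .\qquad∎$$

## Appendix E: Proof of Proposition 1

(a) Restrict every grid type to bids not above its value. Every finite game has a mixed equilibrium that is invariant under its symmetries (Nash 1951). This remains an equilibrium without the restriction, because overbidding never yields positive utility.

In the continuous game it suffices to consider deviations $b\le v$. Rounding $b$ up to the grid costs at most $\delta$ and does not lower the winning probability. Rounding the value changes each of the two utilities being compared by at most $\delta$. So no deviation gains more than $3\delta$, and bids exceed values by at most $\delta$.

(b) Take the profiles from (a) with $\delta\to0$, and pass to a weakly convergent subsequence. The limit has the correct marginals and no overbidding. By independence, the joint laws also converge.

If $|S-B|\le u$, then bidder 1 or the global bidder loses narrowly. The margin bounds at the start of Appendix A are uniform along the sequence. So Lemma 1(b) and dominated convergence give
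$$\lim_{u\to0}\ \limsup_{\delta\to0}\ \mathbb P(|S-B|\le u)=0.$$
The limit therefore has no ties, and ex-ante utilities converge.

A type's supremal utility is unchanged if we allow only bids below its value and count only strict wins. For a fixed bid, the probability of a strict win is lower semicontinuous under weak convergence. Hence so is the supremal utility. By Fatou's lemma, each bidder's expected supremal utility in the limit is at most her actual utility there. The limit is an equilibrium, and it inherits symmetry. ∎
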